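# Planning for common belief with propositional, purely informational actions is Ackermann-complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** In doxastic planning, states are plausibility models and actions revise the beliefs of several agents by action-priority update. We consider finite models, and actions that have propositional preconditions and change no facts. Goals may nest knowledge, conditional belief, common knowledge, common safe belief (for the unnormalised plausibility relation), and common belief conditional on a propositional formula. We prove that plan existence is decidable and Ackermann-complete. With the initial model and the actions as input, hardness holds for two agents and the fixed goal "$p$ is common belief and $q$ is not", although either conjunct alone can be decided in polynomial space. The upper bound rests on a collapse: for a given initial model and set of actions, common belief coincides with mutual belief of one finite order, however many actions are performed. That order has no primitive recursive bound. For goals using only knowledge, conditional belief and common knowledge, the problem is Tower-complete. If common belief may be conditional on a formula of modal depth one, it is undecidable.

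## 1 Introduction

Plausibility models record what agents believe and what they would believe after a surprise. Together with the action-priority update of Baltag and Smets [5], they give a form of planning in which actions are acts of persuasion [3]. Andersen, Bolander, van Ditmarsch and Jensen [2] developed their bisimulation for these models with planning in view. For one agent and finitely many propositional symbols, their contraction leaves finitely many states, and plans can be found by search. For several agents, they point to propositional preconditions as a source of decidable fragments.

We determine the complexity of that fragment, without factual change, for goals that involve *common belief*. Such goals are natural for communication. They are also hard to analyse, because they inspect chains of beliefs of any length in models that grow with the plan.

Here is a small example. Proposition $p$ is true at the actual world $w$ and false at $v$. Agent $a$ can tell these worlds apart, while $b$ cannot and finds $v$ more plausible. A report that $p$ is either true (event $e$) or false (event $f$), and $b$ finds $e$ more plausible. Agent $a$ considers it possible, though less plausible than $e$, that the report was lost. There is also a rumour that $\neg p$. It is either false ($e'$) or true ($f'$), and $b$ finds $f'$ more plausible. After $e$, it is common belief that $p$. A subsequent $e'$ destroys this common belief, and a further $e$ restores it.

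In the last model, $b$ compares two histories. Listing their plausibility ranks from the latest event back to the initial world gives $(0,1,0,1)$ and $(1,0,1,0)$, and the comparison is lexicographic. The third coordinate repeats the first, so it cannot decide the comparison. This is a temporal counterpart of the principle in [2] that a class of equivalent worlds is ranked by its most plausible member. In a single step of belief, a repeated pair of events is represented by its latest occurrence.

Older occurrences still matter along a *chain* of beliefs, since the agents may interpret different occurrences differently. They act as a memory that the chain can read and write, but only unreliably. We show that the unreliability makes plan existence decidable. We also show that one positive and one negative common belief suffice to make an Ackermannian amount of this memory reliable. The two bounds match (Theorem 2). For comparison, epistemic planning with the same restriction on actions and with goals in basic epistemic logic is PSPACE-complete [10].

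**Overview of content.** Section 2 describes the models produced by iterated update, and Section 3 defines goals and planning tasks. Section 4 proves the collapse of common belief and the upper bound. Section 5 proves the matching lower bound. Section 6 treats three neighbouring classes of goals. Section 7 relates the results and the methods to earlier work.

## 2 Plausibility models and update

Fix a finite set $Ag$ of agents. A *plausibility relation* on a finite set is a disjoint union of total preorders. As in [2], $x\ge_a y$ means that $a$ finds $y$ at least as plausible as $x$. We write $\sim_a$ for comparability, $>_a$ for the strict part, and $\simeq_a$ for equiplausibility. The *rank* $r_a(x)$ is the number of $\simeq_a$-classes strictly below $x$.

**Definition 1 (Models).** A *plausibility model* $M=(W,\ge,V)$ has a finite non-empty set of worlds, a plausibility relation $\ge_a$ for each agent, and a valuation. An *event model* $\mathcal E=(E,\ge,\mathit{pre})$ has a finite non-empty set of events, a plausibility relation for each agent, and a propositional formula $\mathit{pre}(e)$ for each event.

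Throughout the paper, then, preconditions are propositional and there are no postconditions.

**Definition 2 (Action-priority update [5]).** The worlds of $M\otimes\mathcal E$ are the pairs $(w,e)$ with $M,w\models\mathit{pre}(e)$. The valuation of $(w,e)$ is that of $w$, and
$$(w,e)\ge_a(v,f)\quad\text{iff}\quad (e>_a f\text{ and }w\sim_a v)\ \text{ or }\ (e\simeq_a f\text{ and }w\ge_a v).$$

We write a world of the $n$-fold update as a *history* $(w,u)$, where $u=u_1\cdots u_n\in E^*$ lists the events **with the latest on the left**. A pair $(w,u)$ is a history iff $w$ satisfies every $\mathit{pre}(u_i)$. Induction on $n$ gives the following description.

**Lemma 1.** *Two histories $(w,u)$ and $(w',v)$ of length $n$ are $\sim_a$-related iff $w\sim_a w'$ and $u_i\sim_a v_i$ for all $i$. In that case $(w,u)\ge_a(w',v)$ iff*
$$(r_a(u_1),\dots,r_a(u_n),r_a(w))\ \ge_{\mathrm{lex}}\ (r_a(v_1),\dots,r_a(v_n),r_a(w')).$$

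## 3 Logical language and planning tasks

**Definition 3 (Language and semantics).** The language $L^*$ is given by
$$\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid K_a\varphi\mid B_a^{\varphi}\varphi\mid CK_G\,\varphi\mid CS_G\,\varphi\mid CB_G^{\beta}\,\varphi,$$
where $\emptyset\ne G\subseteq Ag$ and $\beta$ is propositional. Write $x\to_a^\psi y$ if $y$ is a most plausible $\psi$-world in the $\sim_a$-class of $x$. Each modality says that its argument holds at all worlds accessible by the following relation.

| Modality | Reading | Relation |
|---|---|---|
| $K_a$ | knowledge | $\sim_a$ |
| $B_a^\psi$ | conditional belief | $\to_a^\psi$ |
| $CK_G$ | common knowledge | $(\bigcup_{a\in G}\sim_a)^+$ |
| $CS_G$ | common safe belief | $(\bigcup_{a\in G}\ge_a)^+$ |
| $CB_G^\beta$ | common belief | $(\bigcup_{a\in G}\to_a^\beta)^+$ |

Here $^+$ is transitive closure. We omit the superscript $\top$ and the subscript $Ag$, and write $\widehat K_a$ for $\neg K_a\neg$. The fragment with only $K_a$ and $B_a^\psi$ is the language $L^C$ of [2]. The modality $CS_{\{a\}}$ is safe belief as in [5]. We do not treat the normalised modalities of safe belief and degrees of belief from [2].

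**Definition 4 (Planning task).** A *task* is a tuple $(M,w_0,\mathcal E,\Sigma,\gamma)$ with $w_0\in W$, a set of *actions* $\Sigma\subseteq E$, and a *goal* $\gamma$. A *plan* is a word $u\in\Sigma^*$ such that $(w_0,u)$ is a history satisfying $\gamma$. It is executed from right to left. *Plan existence* asks whether a given task has a plan.

Using a single event model, as in [4], loses nothing, since several can be replaced by their disjoint union.

### Complexity classes

We follow Schmitz [18]. With superscripts denoting iteration, put
$$F_0(n)=n+1,\quad F_{i+1}(n)=F_i^{\,n+1}(n),\quad F_\omega(n)=F_{n+1}(n),$$
$$A_1(n)=2n,\quad A_{i+1}(n)=A_i^{\,n}(1).$$
The class **Tower** consists of the problems decidable in time $F_3(p(n))$ for some elementary $p$. The class **Ackermann** consists of those decidable in time $F_\omega(p(n))$ for some primitive recursive $p$. Hardness refers to elementary and to primitive recursive reductions, respectively. No Ackermann-hard problem is primitive recursive. We use two hard problems.

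- Given a deterministic one-tape Turing machine $T$, an input $y$, and $k\ge1$ in unary, it is Ackermann-hard to decide whether $T$ accepts $y$ within $A_k(k)+1$ cells [18, Section 2.3.2 and Theorem 4.1].
- Equivalence of star-free expressions is Tower-hard [18, Section 3.1; 20]. Hence so is satisfiability of first-order sentences on finite words.

## 4 Decidability for common belief

Fix $M$ and $\mathcal E$. Put $s=|W|+|E|$, $m=|E|^2$, and
$$N=F_{2m+4}(2s^2).$$

### 4.1 Patterns

The *pattern* $\mathrm{pat}(x)$ of a word $x$ is obtained by keeping only the first (leftmost) occurrence of each letter. For words $u,v$ of equal length, $\langle u,v\rangle$ is the word of pairs $(u_i,v_i)$.

**Definition 5 (Patterned relation).** A relation $R$ on $W\times E^*$ is *patterned* if it relates only words of equal length, and whether $(w,u)\,R\,(w',v)$ holds depends only on $w$, $w'$ and $\mathrm{pat}\langle u,v\rangle$.

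**Lemma 2.** *The relations $\sim_a$, $\ge_a$ and $\to_a^\beta$ on histories, for propositional $\beta$, are patterned and can be tested in polynomial time. The same holds for their unions.*

*Proof.* Being a history and being $\sim_a$-related depend only on the worlds and on which letters occur. By Lemma 1, $\ge_a$ is decided at the first position $i$ with $r_a(u_i)\ne r_a(v_i)$, or by the worlds if there is none. That position is a first occurrence in $\langle u,v\rangle$.

For $\to_a^\beta$ we must also check that $w'\models\beta$ and that no $\beta$-history in the class is more plausible than $(w',v)$. For a $\beta$-world $z\sim_a w'$, let $\mu_z(e)$ be the least rank of an event $f\sim_a e$ with $z\models\mathit{pre}(f)$, or $\infty$ if there is none. The class contains a history with world $z$ iff all $\mu_z(v_i)$ are finite. The best such history has rank vector
$$(\mu_z(v_1),\dots,\mu_z(v_n),r_a(z)).$$
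Its comparison with $(w',v)$ is again decided at a first occurrence or by the worlds. ∎

An *extension* of a word is obtained by repeatedly inserting a letter somewhere to the right of an occurrence of that letter.

**Lemma 3.** *Two words with the same pattern have a common extension.*

*Proof.* If the pattern is $c_1\cdots c_r$, the words are $c_1y_1\cdots c_ry_r$ and $c_1z_1\cdots c_rz_r$ with $y_i,z_i\in\{c_1,\dots,c_i\}^*$. Take $c_1y_1z_1\cdots c_ry_rz_r$. ∎

Let $R$ be patterned. We view an $R$-path $(w^0,u^0),\dots,(w^L,u^L)$ as its sequence of worlds together with a list of *threads*. The $i$th thread is $u_i^0,\dots,u_i^L$. A thread is *visible* if it supplies a first occurrence in some $\langle u^{t-1},u^t\rangle$. At most $mL$ threads are visible. The following operations preserve the pattern of every step, and so turn paths into paths:

- **(P1)** inserting a copy of a thread anywhere to its right;
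- **(P2)** deleting threads that are not visible.

### 4.2 Short paths

A long path can be shortened by cutting between two moments with the same pattern and joining the parts by Lemma 3. This may require more threads than the given histories have. The next proof divides the positions into zones. Either the zones have room for the new threads, or one of them can be split into simpler zones.

**Proposition 1.** *If $R$ is patterned and there is an $R$-path from $(w,u)$ to $(w',v)$, then there is one of length less than $N$.*

*Proof.* Let $x=\langle u,v\rangle$. The *label* of a thread is the pair of its first and last event. We need a short path from world $w$ to world $w'$ whose word of labels is $x$.

A *zoning* is a factorisation $x=z_1\cdots z_d$ into non-empty *zones* such that each first occurrence in $x$ is a zone by itself. Zones of length one are *rigid*, and the others are *loose*. An *imitation* of the zoning is an $R$-path from world $w$ to world $w'$ whose threads are divided into $d$ consecutive, possibly empty, blocks such that:

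- every label in block $i$ occurs in $z_i$;
- block $i$ has exactly one thread if $z_i$ is rigid.

The given path is an imitation of every zoning. Let $\kappa$ be the number of repetition-free words over $E^3$, and put
$$\ell(d)=|W|\,\kappa^d,\qquad g(d)=d+2m\,\ell(d).$$

*Claim 1.* A zoning with $d$ zones has an imitation of length less than $\ell(d)$ in which each block has at most $m\ell(d)$ threads.

*Proof of Claim 1.* Take an imitation of least length. Its *snapshot* at time $t$ consists of the world at time $t$ and, for each block, the pattern of the word of pairs (label, event at time $t$). There are at most $\ell(d)$ snapshots.

Suppose that times $t<t'$ have the same snapshot. Consider the part of the path up to $t$ and the part from $t'$ on, letting each thread keep its original label. Apply Lemma 3 and (P1) inside each loose block of both parts. This makes their words of pairs (label, event at the cut) equal. In rigid blocks they are equal already.

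Now concatenate the two parts, thread by thread. Two joined threads carry the same label, and this label gives the first and last event of their concatenation. The result is a shorter imitation, a contradiction.

So all snapshots differ, and the length is less than $\ell(d)$. By (P2) we may delete the threads of loose blocks that are not visible. This proves the claim.

The *weight* of a loose zone is its number of distinct letters.

*Claim 2.* Given a zoning with $d$ zones, either there is a path from $(w,u)$ to $(w',v)$ of length less than $\ell(d)$, or some loose zone can be split into at most $2m\ell(d)$ zones, of which the loose ones have smaller weight.

*Proof of Claim 2.* Suppose first that each loose zone contains, as a subsequence, every word of length at most $m\ell(d)$ over its own letters. Then the label word of the imitation from Claim 1 embeds in $x$, block by block, and the image contains all rigid zones. Consider a position of $x$ outside the image. The first occurrence of its letter lies to its left and is in the image. Fill the position with a copy of that thread. By (P1), doing this for all such positions gives a path with label word $x$.

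Otherwise some loose zone $z$ omits a subsequence $c_1\cdots c_r$ over its own letters, with $r\le m\ell(d)$. Matching greedily from the left gives
$$z=y_1c_1\cdots y_{j-1}c_{j-1}y_j,$$
where $j\le r$ and $c_i$ does not occur in $y_i$ for $i\le j$. The non-empty factors give the required split. This proves the claim.

Start with the zoning into first occurrences and the remaining maximal factors. It has at most $2m$ zones. Split as long as Claim 2 does not give a path. Each split increases the number of zones, so the process stops.

To bound the final number of zones, put
$$G_0(d)=d,\qquad G_i(d)=(G_{i-1}\circ g)^{d+1}(d).$$
These functions are monotone and satisfy $G_i(d)\ge d$. We show by induction on $i$ that a sequence of splits of zones of weight at most $i$ turns at most $d$ zones into at most $G_i(d)$. For $i=0$ there are no such splits. For $i>0$ the sequence creates no loose zone of weight $i$, so it splits at most $d$ zones of that weight. Each of those splits is bounded by $g$, and they separate at most $d+1$ stretches to which $G_{i-1}$ applies.

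We thus obtain a path of length less than $\ell(G_m(2m))$. For $d\ge s$, the estimate $\kappa\le2^{|E|^6}$ gives
$$\ell(d)\le g(d)\le2^{d^8}\le F_3(d).$$
It follows by induction that $G_i(d)\le F_{2i+3}(d)$ for $d\ge s$, because
$$G_{i-1}(g(d))\le F_{2i+1}(F_{2i+1}(d))\le F_{2i+2}(d).$$
Hence $\ell(G_m(2m))\le F_3(F_{2m+3}(2s^2))\le N$. ∎

Write $EB_G^\beta\varphi$ for $\bigwedge_{a\in G}B_a^\beta\varphi$.

**Theorem 1 (Collapse of common belief).** *Let $M$ and $\mathcal E$ be as in Definition 1. For every group $G$, propositional $\beta$ and $\varphi\in L^*$, every history satisfies*
$$CB_G^\beta\varphi\ \leftrightarrow\ \bigwedge_{i=1}^{N}(EB_G^\beta)^i\varphi.$$
*The corresponding statements hold for common knowledge and common safe belief.*

*Proof.* By Lemma 2 and Proposition 1, each of the one-step relations $R$ involved satisfies $R^+=R\cup\dots\cup R^N$. ∎

### 4.3 Deciding plan existence

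**Proposition 2.** *For goals in $L^*$, the set of plans is an effectively regular language, and plan existence is in Ackermann.*

*Proof.* A patterned relation is recognised by an automaton of exponential size that stores the two worlds and the pattern read so far. By Lemma 2 we can construct these automata for $\sim_a$, $\ge_a$ and the one-step relations $R$ of the group modalities. Products and projections then give a nondeterministic automaton for $R^+=R\cup\dots\cup R^N$, in time elementary in $N$ and the input size.

Next construct, by induction on $\varphi$, an automaton for the histories satisfying $\varphi$. Each truth clause is a fixed first-order formula in the relations above and the truth sets of the subformulas, with quantifiers over histories of the same length. It therefore costs a constant number of Boolean operations and projections. Finally, restrict the automaton for $\gamma$ to $\{w_0\}\times\Sigma^*$ and test for emptiness.

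For input size $n$, the time is a tower of exponentials of height $O(|\gamma|)$ applied to $N+n$. This is at most $F_{2m+5}(p(n))$ for a polynomial $p$, and hence at most $F_\omega$ of a polynomial in $n$. ∎

## 5 Hardness for common belief

### 5.1 Chains of beliefs as computations

**Definition 6 (Echo machine).** An *echo machine* has a finite alphabet $\Gamma$, finitely many states, an initial state, and finitely many edges labelled by *rules*
$$(s_1\mapsto t_1,\dots,s_r\mapsto t_r),\qquad r\ge0,\quad s_j,t_j\in\Gamma.$$
To apply a rule to a word, choose positions $p_1<\dots<p_r$ carrying $s_1,\dots,s_r$ and rewrite them to $t_1,\dots,t_r$. At the same time, any other position that carries $s_j$ and lies to the right of $p_j$ may be rewritten to $t_j$. These optional changes are *echoes*. A run is *clean* if it has no echoes.

**Proposition 3.** *From an echo machine and a set $\Gamma_0\subseteq\Gamma$ one can compute, in polynomial time, two-agent models $M$ and $\mathcal E$, a world $w_0$, a set of actions identified with $\Gamma_0$, and a symbol $\mathit{at}_q$ for each state $q$, with the following property. For every $x\in\Gamma_0^*$, the pair $(w_0,x)$ is a history, and it satisfies $\neg CB\neg\mathit{at}_q$ iff some run on $x$ reaches $q$.*

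*Proof.* Each world $v$ will have an alphabet $\Gamma_v$ and a symbol $p_v$ true only at $v$. The events are the pairs $(v,c)$ with $c\in\Gamma_v$, with precondition $p_v$. A history is thus a pair $(v,y)$ with $y\in\Gamma_v^*$.

We assemble the models from *gates*. A gate has an owner, $a$ or $b$, and disjoint sets of input and output worlds. These worlds together form one class for the owner. There are two kinds of gate.

*Map gates.* Each world $v$ of the gate comes with a map $f_v:\Gamma_v\to\Gamma$, which is onto if $v$ is an output. For the owner, $(v,c)$ and $(v',c')$ are indistinguishable iff $f_v(c)=f_{v'}(c')$, and in that case they are equiplausible. Output worlds have rank $0$ and input worlds have rank $1$. By Lemma 1, the most plausible histories in the class of $(v,y)$ are the $(v',y')$ with $v'$ an output and $f_{v'}(y')=f_v(y)$ letter by letter. In an *identity gate*, all maps are the identity on $\Gamma$.

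*Test gates.* There is one input $v$ and one output $v'$, with the same alphabet, and there are disjoint sets $X,Y$ of letters. The owner's classes of events are $\{(v,c),(v',c)\}$. The second event is more plausible if $c\in X$, the first is more plausible if $c\in Y$, and otherwise they tie. World $v$ is more plausible than $v'$. The class of $(v,y)$ is $\{(v,y),(v',y)\}$. Its most plausible member is $(v',y)$ if $y$ has a letter in $X\cup Y$ and the leftmost such letter is in $X$. Otherwise it is $(v,y)$.

For each state $q$, take an identity gate owned by $a$. It has one input for each incoming edge, one output for each outgoing edge, and one extra output, whose symbol is $\mathit{at}_q$. The gate of the initial state has an extra input $w_0$. The actions are the events $(w_0,c)$ with $c\in\Gamma_0$.

For each edge, connect its output at the source to its input at the target by the following chain of gates. Inside the chain, the alphabet is $\Gamma$ together with new letters $1,\dots,r$ called tags.

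1. A map gate whose input map is the identity, and whose output map fixes $\Gamma$ and sends $j$ to $s_j$.
2. For $j=1,\dots,r$, a test gate with $X=\{j\}$ and $Y=\{j+1\}$, where $Y=\emptyset$ if $j=r$.
3. A map gate whose input map fixes $\Gamma$ and sends $j$ to $t_j$, and whose output map is the identity on $\Gamma$.

The first gate replaces some letters $s_j$ by tags $j$. The tests pass iff all tags occur and their first occurrences are in increasing order. The last gate rewrites the tags. So the chain performs exactly the applications of the rule.

Append an identity gate if necessary to make the number of gates in the chain odd, and let the owners alternate $b,a,\dots,b$. Each world now belongs to at most one gate of each agent. If it belongs to none, then it and its events form singleton classes for that agent.

Let $Z$ be the set of histories obtained from $(w_0,x)$ by passing through gates from inputs to outputs. It remains to show that $Z$ is closed under $\to_a$ and $\to_b$. In a singleton class, or at the input of a failing test, a step stays where it is. At any other input, it passes through the gate. Finally, a history in $Z$ at an output was obtained from some $h\in Z$ at an input of that gate. The two lie in the same class for the owner, so they have the same successors for the owner, and those of $h$ are in $Z$. ∎

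### 5.2 Counting in the presence of echoes

A machine cannot forbid echoes. It can, however, use up $n$ cells in $n$ separate steps, and if there are only $n$ cells, no step can have had an echo. We use this to build a large reliable counter from smaller ones. Surplus cells would defeat the argument, so the machine is given a way to report them.

Fix $k\ge1$. A letter now consists of a *level* in $\{1,\dots,k+1\}$ and a tuple of *contents*, whose components are *tracks*. A position of level $i$ is an *$i$-cell*. Rules never change levels. A rule described on some tracks stands for all rules that act in that way and preserve the other tracks. Its echoes then preserve the other tracks as well.

A *counter program* is an echo machine with two entry states, for the operations **reset** and **tick**, with exit states, and with a state **alarm** that has no outgoing edges. A tick exits with the answer **more** or **done**. The program may itself call the reset and tick operations of an *oracle*. An oracle *of size* $S\ge1$ leaves the word unchanged. After a reset, it answers **more** to the first $S-1$ ticks and **done** to the next.

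Our programs use their oracle only in the following subroutine. It works on a track in which each cell holds a datum and a status: new, current or old. Let $\tau$ be a nondeterministic letter-to-letter transducer on data. By adding a rejecting sink, we assume that $\tau$ always has a move. Its state is kept in the finite control.

**Definition 7 (Sweep).** A *sweep* of level $i$ with $\tau$ proceeds as follows.

1. Reset the oracle.
2. Any number of times, set the status of an $i$-cell to new.
3. With one rule, choose a new $i$-cell, make it current, and let $\tau$ rewrite its datum.
4. With one rule, choose a current $i$-cell and a new $i$-cell to its right, make them old and current respectively, and let $\tau$ rewrite the datum of the second. Tick the oracle. If the answer is **more**, repeat this step.
5. Either go to **alarm**, which requires a new $i$-cell, or finish, which requires $\tau$ to be in a final state.

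**Lemma 4.** *Consider a sweep of level $i$ with an oracle of size $S$, on a word with $c$ cells of level $i$ and arbitrary contents.*

1. *If $c<S+1$, no run reaches step 5.*
2. *If $c=S+1$, no run raises the alarm. Every run that finishes has rewritten the data of the $i$-cells according to an accepting run of $\tau$, and every accepting run of $\tau$ is realised by a clean run.*
3. *If $c>S+1$, some clean run raises the alarm.*

*Proof.* A run reaching step 5 applies $S+1$ rules in steps 3 and 4. Each decreases the number of new $i$-cells. This proves (1).

Suppose that $c=S+1$ and that a run reaches step 5. Then all $i$-cells were new after step 2, and each rule used exactly one new cell. So there is exactly one current $i$-cell after each rule, and no echo occurs in steps 3 and 4. The cells are therefore visited once each, from left to right, and none remains new. Conversely, visiting the cells in this order realises any run of $\tau$. This proves (2).

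For (3), make all $i$-cells new and visit the first $S+1$ of them. ∎

We now define counter programs $P_1,\dots,P_k$.

*The program $P_1$.* Its data are the digits $0,1,2$. Reset is a sweep of level $1$ that writes $20\cdots0$. Tick is a sweep that adds one to the leftmost digit below $2$. It answers **done** iff all digits are then $2$.

*The program $P_{i+1}$.* Suppose that the $(i+1)$-cells are $c_S,\dots,c_1,c_0$ from left to right. *Gap $j$* is the factor strictly between $c_j$ and $c_{j-1}$. The program runs one *instance* of $P_i$ in each gap. Instance $j$ uses instance $j-1$ as its oracle, and instance $1$ has an oracle of size $1$.

There are two copies of the tracks of $P_i$, called even and odd. Instance $j$ uses those of the parity of $S-j$. One further track serves for sweeps of level $i+1$. Its data consist of an optional mark, $\triangleright$ or $\triangleleft$, and a slot for a state of $P_i$. The marks enclose the gap of the active instance. The finite control holds the state and the parity of that instance. Neither $S$ nor $j$ is part of the program.

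- Either operation starts with a sweep that puts $\triangleright$ on the first $(i+1)$-cell and $\triangleleft$ on the second, and removes the marks from the other $(i+1)$-cells. The enclosed instance starts the same operation, with even parity.
- A rule $\rho$ of the active instance is performed as $(\triangleright\mapsto\triangleright,\ \rho,\ \triangleleft\mapsto\triangleleft)$. The outer positions must be $(i+1)$-cells, and $\rho$ acts on the tracks of the current parity.
- An oracle call of the active instance causes a sweep. If $\triangleleft$ is on the last $(i+1)$-cell, the data stay unchanged and the call is answered at once, a tick by **done**. Otherwise the sweep stores the calling state at $\triangleright$ and moves both marks one $(i+1)$-cell to the right. The parity flips, and the called operation starts.
- An exit of the active instance causes a sweep. If $\triangleright$ is on the first $(i+1)$-cell, then $P_{i+1}$ exits with the same answer. Otherwise the sweep moves both marks one $(i+1)$-cell to the left and reads the state stored at the new place of $\triangleright$. The parity flips, and the caller resumes with the answer.
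- An alarm of an instance is an alarm of $P_{i+1}$.

Each of these sweeps is given by a finite transducer, whose final state reports what was read. Every $P_i$ obeys the following discipline.

**(D)** Each operation begins by resetting the oracle. After an answer **done**, the oracle is reset before it is ticked again.

**Definition 8 (Fitting, counting, failing).** A word *fits* $(1,S)$ if it has exactly $S+1$ cells of level $1$. It *fits* $(i+1,S)$ if it has exactly $S+1$ cells of level $i+1$ and, for $1\le j\le S$, gap $j$ fits $(i,A_i^{\,j-1}(1))$.

Fix the levels of a word and the size of the oracle. A program *counts to $n$* if there are sets $I_0,\dots,I_n$ of words with these levels such that the following hold.

- Started on any contents, reset never raises the alarm and has a clean run that exits. All its exiting runs end in $I_0$.
- Started in $I_{t-1}$, where $1\le t\le n$, tick never raises the alarm and has a clean run that exits. All its exiting runs end in $I_t$, and they answer **done** iff $t=n$.

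A program *fails* if either reset has no exiting run whatever the contents, or reset has a clean run to **alarm** whatever the contents.

Fitting depends only on levels. By induction, each $(i,S)$ is fitted by some word with levels at most $i$.

**Example.** The sequence of levels $2\,111\,2\,11\,2$ fits $(2,2)$. The instance in the right gap has an oracle of size $1$ and counts to $2$. It is the oracle of the instance in the left gap, which counts to $4=A_2(2)$.

**Lemma 5.** *Let $P_i$ have an oracle of size $S$. If the word fits $(i,S)$, then $P_i$ counts to $A_i(S)$. Otherwise $P_i$ fails.*

*Proof.* If the number of $i$-cells is not $S+1$, apply Lemma 4 to the first sweep of reset: $P_i$ fails. For the remaining cases we use induction on $i$. For $P_1$, let $I_t$ consist of the words whose $1$-cells have digit sum $t+2$. Lemma 4(2) shows that $P_1$ counts to $2S$.

Consider $P_{i+1}$ on a word with $S+1$ cells of level $i+1$. Its own sweeps and its instances use disjoint tracks. By Lemma 4(2), its own sweeps raise no alarm, can be finished cleanly, and have the intended effect whenever they finish. So the marks and the stored states are always correct when they are used.

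Put $n_j=A_i^{\,j}(1)$. Say that *instance $j$ counts* if calls to it, including all nested calls, satisfy the conditions for counting to $n_j$, with sets $I_t$ that constrain only its own tracks in gap $j$.

*Claim.* Suppose that $j=1$ or that instance $j-1$ counts. Then, during any call to instance $j$, the nested calls raise no alarm, and the steps of instance $j$, restricted to its tracks in gap $j$, form a run of $P_i$ with an oracle of size $n_{j-1}$. Conversely, every clean run of that kind is realised by a clean run of the call.

*Proof of claim.* A rule of instance $h$ has its chosen positions in gap $h$. Its echoes lie further right, and it changes only tracks of the parity of that instance. This has three consequences:

- restricted to gap $h$, the step is an application of the original rule;
- instances below $j$ leave gap $j$ unchanged;
- instance $j$ leaves the tracks of instance $j-1$ unchanged.

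For $j=1$ the oracle has size $n_0=1$ by construction. For $j>1$, by (D), the first nested call is a reset, which works on any contents. Between nested calls the tracks of instance $j-1$ do not change, and no tick follows **done** without a reset. Since instance $j-1$ counts, it raises no alarm and answers as an oracle of size $n_{j-1}$.

For the converse, perform the given rules without echoes, and use clean runs for the sweeps and the nested calls. This proves the claim.

Suppose that every gap $j$ fits $(i,n_{j-1})$. The claim and the induction hypothesis show successively that instances $1,\dots,S$ count. Hence $P_{i+1}$ counts to $n_S=A_{i+1}(S)$.

Otherwise, let $j$ be least such that gap $j$ does not fit $(i,n_{j-1})$. The instances below $j$ count. By the claim and the induction hypothesis, either a reset call to instance $j$ never returns, or it always has a clean run to **alarm**. By (D), reset of $P_{i+1}$ begins with nested reset calls to instances $S,S-1,\dots,j$. The last of these can be reached cleanly, and it must return before $P_{i+1}$ exits. So $P_{i+1}$ fails. ∎

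### 5.3 Combining the bounds

**Proposition 4.** *Plan existence is Ackermann-hard for two agents and the goal $CB\,p\wedge\neg CB\,q$.*

*Proof.* Given $T$, $y$ and $k$, put $n=A_k(k)$. We build an echo machine with the tracks of $P_k$ and one more track, for sweeps of level $k+1$. These sweeps use $P_k$, running on the whole word, as their oracle. The oracle of $P_k$ has size $k$ and is kept in the finite control.

The first sweep writes the initial configuration of $T$ on $y$. Each later sweep performs one step of $T$. The transducers reject if the configuration does not fit on the tape. When a finished sweep has written an accepting configuration, the machine moves to a state **accept**. Let $\Gamma_0$ contain one letter for each level, with fixed contents.

Call $x\in\Gamma_0^*$ *good* if some run on $x$ reaches **accept** and no run reaches **alarm**. There are three cases.

- The word $x$ does not fit $(k,k)$. The machine begins by resetting $P_k$, which fails by Lemma 5. So $x$ is not good.
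- The word $x$ fits $(k,k)$, but its number of $(k+1)$-cells is not $n+1$. By Lemma 5 and the disjointness of the tracks, $P_k$ acts as an oracle of size $n$ and raises no alarm. By Lemma 4(1) or 4(3), $x$ is not good.
- The word $x$ fits $(k,k)$ and has exactly $n+1$ cells of level $k+1$. Again $P_k$ acts as an oracle of size $n$. By Lemma 4(2), no run raises the alarm, and $x$ is good iff $T$ accepts $y$ within $n+1$ cells.

Words of the third kind exist. Hence a good word exists iff $T$ accepts $y$ within $n+1$ cells.

Apply Proposition 3, and add symbols $p$ and $q$ with the truth values of $\neg\mathit{at}_{\mathrm{alarm}}$ and $\neg\mathit{at}_{\mathrm{accept}}$. The plans for $CB\,p\wedge\neg CB\,q$ are exactly the good words. Each $P_{i+1}$ is computed from $P_i$ in elementary time, so the reduction is primitive recursive. ∎

**Theorem 2 (Planning for common belief).** *For finite plausibility models and event models with propositional preconditions and no postconditions, plan existence for goals in $L^*$ is Ackermann-complete. It remains so for two agents and the fixed goal $CB\,p\wedge\neg CB\,q$.*

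*Proof.* Combine Propositions 2 and 4. ∎

**Corollary 1.** *Already for two agents and this goal, the length of a shortest plan has no primitive recursive bound in the size of the task. Nor can the order $N$ for common belief in Theorem 1 be replaced by a primitive recursive function of the size of $M$ and $\mathcal E$.*

*Proof.* Either bound would give a primitive recursive decision procedure, by exhaustive search or by the proof of Proposition 2. ∎

## 6 Neighbouring classes of goals

### 6.1 A single common belief

**Proposition 5.** *For goals $CB_G\varphi$ and for goals $\neg CB_G\varphi$, with $\varphi$ propositional, plan existence is in PSPACE.*

*Proof.* Let $R=\bigcup_{a\in G}\to_a$. By (P1), a path from $(w_0,\mathrm{pat}(u))$ to a $\neg\varphi$-world gives such a path from $(w_0,u)$. So if $u$ is a plan for $CB_G\varphi$, then so is $\mathrm{pat}(u)$. It therefore suffices to try the words of length at most $|\Sigma|$. Each can be checked by a reachability search in polynomial space.

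For $\neg CB_G\varphi$, form the graph with an edge from $(w,\mathrm{pat}(u))$ to $(w',\mathrm{pat}(v))$ whenever $(w,u)\,R\,(w',v)$. Each edge has a witness $\langle u,v\rangle$ of length at most $|E|^2$. A plan gives a non-empty walk from some $(w_0,x)$ with $x\in\Sigma^*$ to a $\neg\varphi$-world. Conversely, the witnesses along such a walk can be joined one after another by Lemma 3 and (P1). Only copies of threads are inserted, so the first word stays in $\Sigma^*$ and is a plan. The walk can be guessed in polynomial space. ∎

### 6.2 Conditional belief and common knowledge

**Proposition 6.** *For goals in $L^C$, with or without common knowledge, plan existence is Tower-complete, already for two agents. Every regular language is the set of plans of a two-agent task with a goal in $L^C$.*

*Proof.* For the upper bound, consider a path of histories along $\sim_{a_1},\dots,\sim_{a_L}$ with worlds $w^0,\dots,w^L$. Let $Q_t$ be the set of pairs $(e_0,e_t)$ for which there are events
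$$e_0\sim_{a_1}\dots\sim_{a_t}e_t\quad\text{with } w^i\models\mathit{pre}(e_i)\text{ for all }i\le t.$$
Two words $u,v$ of equal length are connected along these worlds and agents iff every $(u_i,v_i)$ lies in $Q_L$. Moreover, $Q_{t+1}$ is determined by $Q_t$, $a_{t+1}$ and $w^{t+1}$. A repetition of $(w^t,Q_t)$ can therefore be cut out. So for common knowledge we may replace $N$ by $|W|\,2^{|E|^2}$, and the algorithm of Proposition 2 runs in Tower.

For the other assertions, take a monadic second-order sentence on words over an alphabet $\Delta$, with $k\ge1$ variables. Put $\Gamma=\Delta\times\{0,1\}^k$. The worlds are $1,\dots,k$ and all subsets of $\Gamma$. Each world $j$ has its own symbol $p_j$. The events are $(j,c)$ with $c\in\Gamma$ and precondition $p_j$. Histories are thus pairs $(j,y)$ with $y\in\Gamma^*$.

- For $a$, all worlds are equiplausible, and $(j,c)\sim_a(j',c')$ iff $c=c'$. An event $(X,c)$ with $c\in X\subseteq\Gamma$ has rank $0$. All other events have rank $1$.
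- Agent $b$ distinguishes all worlds. For $i\le k$, we put $(i,c)\simeq_b(i,c')$ when $c$ and $c'$ agree outside bit $i$. All other distinct events are distinguishable.

If the truth of $\varphi$ depends only on $y$, then $\widehat K_a(p_i\wedge\widehat K_b\varphi)$ says that $\varphi$ holds for some choice of the $i$th bits. Its truth again depends only on $y$. For disjoint $X,Y\subseteq\Gamma$ with $X\neq\emptyset$, the formula
$$\mathit{first}(X,Y)=B_a^{\,p_X\vee p_Y}p_X$$
says that $y$ has a letter in $X\cup Y$ and that the leftmost such letter is in $X$.

Let $X_i$ be the set of letters whose $i$th bit is $1$. Represent a position variable by a non-empty set of positions, standing for its leftmost element. Then:

- non-emptiness is $\mathit{first}(X_i,\emptyset)$;
- $x_i<x_j$, for $i\neq j$, is $\mathit{first}(X_i\setminus X_j,X_j)$;
- membership of $x_i$ in a letter predicate or set variable $Y$ is $\mathit{first}(X_i\cap Y,X_i\setminus Y)$.

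This translates the sentence into $L^C$. Take $w_0=1$ and the actions $(1,(\delta,0,\dots,0))$ for $\delta\in\Delta$. The plans are exactly the models of the sentence. The construction is elementary, which gives Tower-hardness. Every regular language is definable in monadic second-order logic [9], which gives the last assertion. ∎

### 6.3 Common belief with a modal condition

The clause for $CB_G^\psi$ makes sense for any $\psi$. The restriction to propositional conditions in $L^*$ cannot be relaxed by one level of modal depth.

**Proposition 7.** *Plan existence is undecidable for two agents, a single action, and goals $\neg CB^\psi q$, where $\psi\in L^C$ has modal depth one.*

*Proof.* We reduce from the halting problem for two-counter machines started with empty counters [16]. Use the construction of Proposition 3 with $\Gamma=\{0,1,2\}$ and $\Gamma_0=\{0\}$, but with different chains for the edges. The value of counter $i$ is the number of letters $i$.

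A zero test is a test gate with $X=\emptyset$ and $Y=\{i\}$, changed so that its output world is the more plausible one. It passes iff no letter $i$ occurs.

An increment or decrement must change exactly one letter $c$ into $c'$, where $(c,c')$ is $(0,i)$ or $(i,0)$. Use a new gate with input $v$ over $\Gamma$ and output $v'$ over $\Gamma\cup\{*\}$. For its owner, the two worlds are equiplausible. Each letter $d\in\Gamma\setminus\{c\}$ gives a class of two equiplausible events, $(v,d)$ and $(v',d)$. The remaining class is
$$(v,c)>(v',*)>(v',c).$$
Follow this gate by a test gate with $X=\{*\}$, $Y=\emptyset$ and output $v''$, and call its owner $o$. Then add a map gate that replaces $*$ by $c'$.

Let $\psi$ be the conjunction of $p_{v'}\to B_o\,p_{v''}$ over all these chains. It is false exactly at the histories $(v',y')$ in which $y'$ has no $*$.

Consider the class of $(v,y)$ in the new gate. If $y$ has no $c$, its only $\psi$-history is $(v,y)$. Otherwise, by Lemma 1, its unique most plausible $\psi$-history is $(v',y')$, where $y'$ has $*$ in place of the rightmost $c$. In all other classes that are reached, every history satisfies $\psi$. The closure argument of Proposition 3 therefore applies to $\to_a^\psi$ and $\to_b^\psi$.

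It follows that $(w_0,0^n)$ satisfies $\neg CB^\psi\neg\mathit{at}_{\mathrm{halt}}$ iff the machine halts with the sum of its counters never exceeding $n$. Give $q$ the truth value of $\neg\mathit{at}_{\mathrm{halt}}$. ∎

### 6.4 Reflection on goals and complexity

For propositional preconditions, no postconditions and at least two agents, we have obtained the following.

| Goals | Plan existence | Source |
|---|---|---|
| $CB\,p$ alone, or $\neg CB\,q$ alone | in PSPACE | Proposition 5 |
| $L^C$, with or without common knowledge | Tower-complete | Proposition 6 |
| $CB\,p\wedge\neg CB\,q$, or all of $L^*$ | Ackermann-complete | Theorem 2 |
| $\neg CB^\psi q$, with $\psi$ of modal depth one | undecidable | Proposition 7 |

The distance between the first and third rows is explained by (P1). Inserting an earlier repetition of an action can destroy common belief in a fact, but cannot create it. A planner aiming at $CB\,p$ can avoid all repetitions, and one aiming at $\neg CB\,q$ can add them freely. A planner aiming at both must supply enough repetitions for one chain of beliefs and too few for another. The states **accept** and **alarm** are the ends of these two chains.

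## 7 Comparison and applications

**Planning.** Multi-agent epistemic planning is undecidable in general [6]. Without postconditions, it remains undecidable for preconditions of modal depth two [10] and, on arbitrary Kripke models, for depth one [1]. For propositional event models and goals in basic epistemic logic, Yu, Wen and Liu [21] proved decidability. Aucher, Maubert and Pinchinat [4] gave a proof by automata, whose scheme Proposition 2 follows. Without postconditions, that problem was placed in EXPSPACE in [8] and shown to be PSPACE-complete in [10]. A survey is [7].

Automata do not handle transitive closures in general, and action-priority updates do not commute. Proposition 1 overcomes both obstacles. Propositions 4 and 6 show that the resulting increase in complexity is unavoidable. We know of no earlier determination of the complexity of planning for common belief under action-priority update. Since Proposition 2 yields an automaton for all plans, it also decides plan existence under a regular protocol, and whether two goals have the same plans.

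**Bisimulation.** The contraction of [2] does not make the multi-agent state space finite, even for our restricted actions. Every single word is defined by a first-order sentence with two variables. In the models of Proposition 6 with $k=2$, any two action sequences are therefore distinguished by a formula of $L^C$. Bisimilar states agree on $L^C$ [2], so no two sequences lead to bisimilar states. Decidability comes instead from the bound on the length of chains of beliefs.

**Methods.** Copying a thread is the copycat argument of parameterised verification [12]. The mere existence of a bound in Proposition 1 can also be derived from Higman's lemma [14]. Our quantitative proof is in the spirit of Rackoff [17], who treats plentiful resources as unlimited and scarce ones exactly. The rules of echo machines are an unreliable form of scattered context rules [13]. Using small counters to control larger ones goes back to Stockmeyer [20] and Lipton [15], and Ackermannian iterations occur in the lower bounds for lossy counter machines [19] and vector addition systems [11]. The contribution of Section 5 is to carry out such an iteration despite echoes, and to express it by two common beliefs.

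**Open questions.** Our lower bound uses growing sets of events and of propositional symbols. The number of events must grow, since Proposition 2 gives a primitive recursive algorithm whenever it is fixed. We have not determined the exact complexity for each fixed number of events, or for special kinds of communication such as reports that may be lost.

## References

[1] A. Achilleos. An undecidability proof for the plan existence problem. arXiv:2604.22736, 2026.

[2] M. B. Andersen, T. Bolander, H. van Ditmarsch and M. H. Jensen. Bisimulation and expressivity for conditional belief, degrees of belief, and safe belief. *Synthese* 194, 2017. arXiv:1506.07990.

[3] M. B. Andersen, T. Bolander and M. H. Jensen. Don't plan for the unexpected: planning based on plausibility models. *Logique et Analyse* 58, 2015.

[4] G. Aucher, B. Maubert and S. Pinchinat. Automata techniques for epistemic protocol synthesis. *Strategic Reasoning*, 2014. arXiv:1404.0844.

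[5] A. Baltag and S. Smets. A qualitative theory of dynamic interactive belief revision. *Texts in Logic and Games* 3, 2008.

[6] T. Bolander and M. B. Andersen. Epistemic planning for single- and multi-agent systems. *Journal of Applied Non-Classical Logics* 21, 2011.

[7] T. Bolander, T. Charrier, S. Pinchinat and F. Schwarzentruber. DEL-based epistemic planning: decidability and complexity. *Artificial Intelligence* 287, 2020.

[8] T. Bolander, M. H. Jensen and F. Schwarzentruber. Complexity results in epistemic planning. *IJCAI*, 2015.

[9] J. R. Büchi. Weak second-order arithmetic and finite automata. *Zeitschrift für mathematische Logik und Grundlagen der Mathematik* 6, 1960.

[10] T. Charrier, B. Maubert and F. Schwarzentruber. On the impact of modal depth in epistemic planning. *IJCAI*, 2016.

[11] W. Czerwiński and Ł. Orlikowski. Reachability in vector addition systems is Ackermann-complete. *FOCS*, 2021.

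[12] J. Esparza, P. Ganty and R. Majumdar. Parameterized verification of asynchronous shared-memory systems. *CAV*, 2013.

[13] S. Greibach and J. Hopcroft. Scattered context grammars. *Journal of Computer and System Sciences* 3, 1969.

[14] G. Higman. Ordering by divisibility in abstract algebras. *Proceedings of the London Mathematical Society* (3) 2, 1952.

[15] R. J. Lipton. The reachability problem requires exponential space. Technical Report 62, Yale University, 1976.

[16] M. L. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[17] C. Rackoff. The covering and boundedness problems for vector addition systems. *Theoretical Computer Science* 6, 1978.

[18] S. Schmitz. Complexity hierarchies beyond Elementary. *ACM Transactions on Computation Theory* 8, 2016. arXiv:1312.5686.

[19] Ph. Schnoebelen. Revisiting Ackermann-hardness for lossy counter machines and reset Petri nets. *MFCS*, 2010.

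[20] L. J. Stockmeyer. *The Complexity of Decision Problems in Automata Theory and Logic*. PhD thesis, MIT, 1974.

[21] Q. Yu, X. Wen and Y. Liu. Multi-agent epistemic explanatory diagnosis via reasoning about actions. *IJCAI*, 2013.
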